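\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\hel}{\mathrm{d}_{\mathrm H}^2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}

\begin{document}
\title{AirFL with Finite Memory: Fundamental Limits of the Memory-Communication-Learning Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

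\begin{abstract}
In over-the-air federated learning (AirFL), truncated channel inversion erases part of every update, and devices repair the damage by remembering what was erased. Long-term memory is known to work, but the evidence that it is needed consists of upper bounds for particular algorithms. We prove lower bounds for all protocols, allowing nonlinear codes and unlimited feedback from the server. Suppose that devices remember their erasures for $m$ rounds, and let $\varepsilon$ be the normalized excess loss. If memory is kept entry by entry, as in existing schemes, the optimal number of rounds is of order $1/\varepsilon$ for every fixed $m$. If it is shared across subcarriers and reset every $m+1$ rounds, the optimal number is of order $\varepsilon^{-1/(m+1)}$, and it is attained by a new linear scheme. Both results are tight up to logarithmic factors. An arbitrary sliding window of length $m$ still requires order $\varepsilon^{-1/(m+2)}$ rounds, up to such factors. Thus no fixed memory length can match the polylogarithmic round complexity of long-term memory. We also determine, including its leading constant, the shortest memory that meets a given round budget.
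\end{abstract}

\section{Introduction}
Over-the-air federated learning (AirFL) uses the superposition of radio signals to add the updates of many devices in one transmission \cite{nazer,zhu}. Under fading, the signals are usually aligned by truncated channel inversion. Each device then drops the entries that fall on weak subcarriers, and the server does not know which terms are missing from the sum.

The devices do know, and they can resend what was lost. Amiri and G\"und\"uz \cite{amiri} resend the losses of the preceding round. Wen, Xing and Simeone \cite{wen} accumulate all past losses, and show that the resulting scheme, AirFL-Mem, retains the convergence order of ideal communication. They argue that long-term memory is generally necessary, because their upper bounds for the schemes of \cite{zhu,amiri} contain error floors. Upper bounds, however, leave open whether a better code, a nonlinear server, or the downlink could replace the memory. They also do not tell how much each remembered round is worth. This paper answers both questions.

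Related analyses of error feedback \cite{stich,thomsen}, and of its use in non-coherent AirFL \cite{ncairfl}, concern specific recursions. The limits of over-the-air optimization in \cite{jha} are due to additive noise, and the computation rates under fading in \cite{jeon} assume global channel knowledge. The closest converse we know is by Khisti, Hern and Narayanan \cite{khisti}. For two users of a binary erasure multiple access channel whose state is known to the receiver, they show that knowledge of past states increases the modulo-sum capacity. They do not consider many users or finite memory. Our starting point is that the signals of other devices hide the data of any small group, an effect used in \cite{elkordy} to bound the leakage of secure aggregation. Here the hiding comes from erasures, and the difficulty is that the protocol actively tries to cancel them.

The contributions are the following.
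\begin{itemize}
\item We give a linear scheme with memory $m$ whose truncation error decays as $T^{-(m+1)}$ in the number of rounds $T$.
\item We prove lower bounds for arbitrary codes with feedback. They give the exact polynomial order for entrywise memory and for periodically reset memory. For a general sliding window, they place the order between $m+1$ and $m+2$.
\item We derive the asymptotically optimal memory length for a given round budget in all three cases.
\end{itemize}

Sec.~II defines the model, and Sec.~III presents the scheme. Sec.~IV states the main theorem, which Sec.~V applies to the choice of the memory length. Sec.~VI concludes. All proofs are in the Appendix.

\section{System Model and Preliminaries}
We use the channel model of \cite{wen} with $K\ge2$ statistically identical links. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

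\subsection{Learning Problem}
Device $k\in[K]$ knows a loss function $f_k$ on a publicly known closed convex set $\cX\subseteq\mathbb R^d$. The server seeks to solve
\[
\mathrm{(P0)}:\quad \mathop{\mathtt{Minimize}}_{\theta\in\cX}\quad f(\theta)=\frac1K\sum_{k=1}^Kf_k(\theta),
\]
whose optimal value is $f^*$. Local computation is unrestricted. Lower bounds in this model therefore also cover stochastic gradients and local steps.

\subsection{Communication Model}
After channel inversion and normalization, the server receives in round $t\in\{0,\ldots,T-1\}$ the vector
\begin{equation}\label{eq:channel}
y^{(t)}=\sum_{k=1}^K q_k^{(t)}\odot x_k^{(t)}+n^{(t)},\qquad \E\|x_k^{(t)}\|^2\le dP,
\end{equation}
where $\odot$ is the entrywise product. The noise entries are i.i.d.\ $\mathcal N(0,1)$. The \emph{masks} $q_{k,j}^{(t)}$ are i.i.d.\ Bernoulli with mean $\lambda\in(0,1)$, and $p=1-\lambda$ is the truncation probability. The effective signal-to-noise ratio $P$ accounts for the power spent on inversion. As in \cite{wen}, the vector $x_k^{(t)}$ is formed without using the masks of round $t$, and the server does not observe the masks.

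A \emph{protocol} lets $x_k^{(t)}$ be any measurable function of $f_k$, of $y^{(0)},\ldots,y^{(t-1)}$, of a shared random seed, and of earlier masks of device $k$. Access to the past outputs covers every message that the server could broadcast. At the end, the server outputs any function $\hat\theta\in\cX$ of its observations and the seed.

\subsection{Memory Models}
Only the dependence on past masks is restricted. For an integer $m\ge0$, we consider three classes.
\begin{itemize}
\item \emph{Window memory} ($\mathsf W$): $x_k^{(t)}$ may depend on the masks $q_k^{(t-m)},\ldots,q_k^{(t-1)}$.
\item \emph{Reset memory} ($\mathsf R$): time is divided into frames of $m+1$ rounds, and $x_k^{(t)}$ may depend on the earlier masks of device $k$ in the current frame.
\item \emph{Entrywise memory} ($\mathsf E$): the entry $x_{k,j}^{(t)}$ may depend on the masks $q_{k,j}^{(t-m)},\ldots,q_{k,j}^{(t-1)}$.
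\end{itemize}
Classes $\mathsf R$ and $\mathsf E$ are contained in $\mathsf W$. The three schemes compared in \cite{wen} are entrywise: uncompensated AirFL has $m=0$, short-term memory has $m=1$, and AirFL-Mem has $m=T-1$.

\section{AirFL with Staged Repetition (AirFL-Rep)}
In this section, device $k$ holds $v_k\in\mathbb R^d$ with $\|v_k\|^2\le d$. An estimate $\hat v$ is called an \emph{$\varepsilon$-aggregate} if
\begin{equation}\label{eq:agg}
\E\Big\|\hat v-\sum_kv_k\Big\|^2\le\varepsilon Kd .
\end{equation}

\subsection{Motivation}\label{sec:motivation}
The natural entrywise scheme resends an entry until it gets through, making at most $m+1$ attempts. In round $i\in\{0,\ldots,m\}$ of a frame, device $k$ sends $\sqrt{Pp^{-i}}\,v_{k,j}$ on subcarrier $j$ if all earlier attempts in the frame were erased, and sends zero otherwise. The server undoes the gains, adds the $m+1$ outputs, and divides by $1-p^{m+1}$. This estimate is unbiased, so averaging over frames removes any error floor. The error, however, decays only as $1/T$.

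One can do better by averaging \emph{before} correcting. If an entry is repeated on $b$ subcarriers, its relative error has variance $p/(\lambda b)$. The device knows this error afterwards and can send it in the same way. The variance is then multiplied by $p/(\lambda b)$ in every round of the frame.

\subsection{AirFL-Rep}
Algorithm~\ref{alg:rep} implements this idea. Amplifying the shrinking residual to full power follows Schalkwijk and Kailath \cite{sk}.

\begin{algorithm}[t]
\caption{AirFL-Rep}\label{alg:rep}
\textbf{Input:} memory $m$ and repetition factor $b\le d$; set $\varrho=p/(\lambda b)$ and $a_i=\sqrt{P\varrho^{-i}}$\;
Split $[d]$ into $2b$ groups of size at most $\lfloor d/b\rfloor$, and set $\hat v=0$\;
\For{each group, in a uniformly random order given by the seed}{
Give each coordinate $j$ of the group its own $b$ subcarriers, and set $r_{k,j}=v_{k,j}$\;
\For{$i=0,\ldots,m$ (one round each, for all $j$ in the group in parallel)}{
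Each device $k$ sends $a_ir_{k,j}$ on the $b$ subcarriers of $j$\;
It counts the number $\nu_{k,j}$ of unerased copies and sets $r_{k,j}\leftarrow r_{k,j}\big(1-\nu_{k,j}/(\lambda b)\big)$\;
The server adds to $\hat v_j$ the sum of these $b$ outputs divided by $a_i\lambda b$\;
}}
\end{algorithm}

\begin{proposition}\label{prop:agg}
Let $0<\varepsilon\le1$ and $KP\varepsilon\ge4/\lambda^2$, and define
\begin{equation}\label{eq:b}
b_{\mathsf E}=\Big\lceil\frac{2p^{m+1}}{\lambda\varepsilon}\Big\rceil,\qquad
b_{\mathsf R}=\Big\lceil\frac{2p}{\lambda\,\varepsilon^{1/(m+1)}}\Big\rceil .
\end{equation}
The scheme of Sec.~\ref{sec:motivation} is in class $\mathsf E$ and gives an $\varepsilon$-aggregate in $(m+1)b_{\mathsf E}$ rounds. If $d\ge b_{\mathsf R}$, then AirFL-Rep with $b=b_{\mathsf R}$ is in class $\mathsf R$ and gives an $\varepsilon$-aggregate in $2(m+1)b_{\mathsf R}$ rounds.
\end{proposition}
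\begin{IEEEproof}
See Appendix~\ref{app:agg}.
\end{IEEEproof}

\section{Convergence Limits of Finite-Memory AirFL}
\subsection{Assumptions}
\begin{assumption}[Losses]\label{as:loss}
Each $f_k$ is $\mu$-strongly convex and $L$-smooth on $\cX$, with $0<\mu\le L$, and $\|\nabla f_k\|\le B$ on $\cX$.
\end{assumption}
A protocol has \emph{accuracy} $\varepsilon$ if, for every domain and all losses satisfying Assumption~\ref{as:loss},
\begin{equation}\label{eq:acc}
\E f(\hat\theta)-f^*\le\varepsilon\,\frac{B^2}{\mu K}.
\end{equation}
The unit $B^2/(\mu K)$ is the order of the error caused by the fluctuation of the masks in a single round. Let $T_{\mathsf E}$, $T_{\mathsf R}$ and $T_{\mathsf W}$ be the smallest positive numbers of rounds in which accuracy $\varepsilon$ is attainable in the three classes. The next assumption is used only for upper bounds.
\begin{assumption}[Resources]\label{as:res}
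$KP\varepsilon\ge4/\lambda^2$ and $d\ge b_{\mathsf R}$.
\end{assumption}

\subsection{Convergence Bounds}
\begin{theorem}\label{th:main}
Let $\Lambda=\ln\big(K^4(1+P)\big)$ and $N=\lceil(L/\mu)\ln(K/\varepsilon)\rceil$. There is an absolute constant $c>0$ such that, for all $K,d,P,\lambda,m$ and all $\varepsilon\in[1/K,1]$,
\begin{align}
\frac{c\,p^{m+1}}{(m+1)\Lambda^2}\,\varepsilon^{-1}
&\le T_{\mathsf E}\le N(m+1)\Big\lceil\frac{2p^{m+1}}{\lambda}\,\varepsilon^{-1}\Big\rceil,\label{eq:E}\\
\frac{c\,p}{\Lambda^2}\,\varepsilon^{-1/(m+1)}
&\le T_{\mathsf R}\le 2N(m+1)\Big\lceil\frac{2p}{\lambda}\,\varepsilon^{-1/(m+1)}\Big\rceil,\label{eq:R}\\
\frac{c\,p}{(m+1)\Lambda^2}\,\varepsilon^{-1/(m+2)}
&\le T_{\mathsf W}\le T_{\mathsf R}.\label{eq:W}
\end{align}
The upper bounds hold under Assumption~\ref{as:res}. The lower bounds do not need it, and they hold already for quadratic losses with condition number one.
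\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}. The lower bounds select a small random group of devices and reveal all other data to the server. The erasures of a larger group hide the signal of the small one. The corrections sent by that larger group are hidden by the erasures of a still larger group, and so on. The memory length limits how many groups are needed.
\end{IEEEproof}

To read the theorem, fix $\lambda$, $L/\mu$ and $P\ge4/\lambda^2$. Let $K\to\infty$ with $\varepsilon=K^{-\sigma}$ for a fixed $\sigma\in(0,1]$, and with $d\ge b_{\mathsf R}$. For every fixed $m$,
\[
T_{\mathsf E}=\varepsilon^{-1+o(1)},\qquad T_{\mathsf R}=\varepsilon^{-\frac1{m+1}+o(1)},\qquad T_{\mathsf W}\ge\varepsilon^{-\frac1{m+2}+o(1)} .
\]
In contrast, \eqref{eq:E} with $m+1=\lceil\log_{1/p}(2/(\lambda\varepsilon))\rceil$ gives $O(\ln^2(1/\varepsilon))$ rounds. Long-term memory is therefore necessary, as anticipated in \cite{wen}, and what it buys is a superpolynomial reduction in communication. The way a short memory is used also matters. With entrywise memory, each additional round improves only the constant. Across subcarriers, one remembered round already reduces the cost to its square root.

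For $\varepsilon<1/K$, the lower bounds apply with $\varepsilon$ replaced by $1/K$. They then describe exact computation as well.

\begin{corollary}\label{cor:exact}
Suppose that the devices hold independent uniform strings of $d\ge2$ bits, and that the server must output their bitwise modulo-2 sum with error probability at most $1/4$. The lower bounds \eqref{eq:E}--\eqref{eq:W} hold with $\varepsilon=1/K$. The upper bounds hold with $N=10$ and $\varepsilon=1/(128K)$, under Assumption~\ref{as:res} for this $\varepsilon$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}
For fixed $m$ and $\lambda$, the best computation rate with reset memory is thus $K^{-1/(m+1)}$ bits per channel use, up to logarithmic factors.

\section{An Optimal Memory-Length Design}
Given a budget of $T$ rounds, consider for $\mathsf X\in\{\mathsf E,\mathsf R,\mathsf W\}$ the problem
\[
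\mathrm{(P1)}:\quad\mathop{\mathtt{Minimize}}_{m\ge0}\ \ m\qquad\mathtt{Subject\ to}\quad T_{\mathsf X}\le T,
\]
and call its value $m^*_{\mathsf X}$. For budgets between polylogarithmic and polynomial, Theorem~\ref{th:main} solves it to first order in every class.

\begin{proposition}\label{prop:design}
Fix $\lambda$, $L/\mu$, $P\ge4/\lambda^2$ and $\sigma\in(0,1]$. Let $K\to\infty$ with $\varepsilon=K^{-\sigma}$, $d\ge K$, $\ln T/\ln\ln K\to\infty$ and $\ln T/\ln K\to0$. Then
\[
m^*_{\mathsf E}\sim\frac{\ln(1/\varepsilon)}{\ln(1/p)},\qquad
m^*_{\mathsf R}\sim m^*_{\mathsf W}\sim\frac{\ln(1/\varepsilon)}{\ln T}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}
In this regime, AirFL-Rep needs asymptotically no longer a memory than any other protocol.

\section{Conclusions}
We have shown that a finite memory of erasures forces a polynomial number of rounds on every AirFL protocol with truncated channel inversion. The exponent is determined for entrywise and reset memory. For general windows with $m\ge1$, the gap between $1/(m+2)$ and $1/(m+1)$ remains open, as do the exact logarithmic factors. The results rely on two features of the model of \cite{wen}: the server does not observe the masks, and devices do not code across the masks of the current round. A server that knew the masks could broadcast them and act as the memory of the devices.

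\appendix
\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\emph{Upper bounds.} At an iterate $\theta$, apply Proposition~\ref{prop:agg} to $v_k=\sqrt d\,\nabla f_k(\theta)/B$. This gives $\hat g=\nabla f(\theta)+\delta$ with $\E\|\delta\|^2\le\varepsilon B^2/K$. Let $\theta^+$ be the projection of $\theta-\hat g/L$ onto $\cX$. By smoothness and the optimality of the projection, every $u\in\cX$ satisfies
\[
f(\theta^+)\le f(\theta)+\langle\nabla f(\theta),u-\theta\rangle+\tfrac L2\|u-\theta\|^2+\langle\delta,u-\theta^+\rangle-\tfrac L2\|u-\theta^+\|^2 .
\]
The last two terms sum to at most $\|\delta\|^2/(2L)$. Take $u=\theta+(\mu/L)(\theta^*-\theta)$, where $\theta^*$ is the minimizer. Strong convexity gives
\[
f(\theta^+)-f^*\le(1-\mu/L)\big(f(\theta)-f^*\big)+\|\delta\|^2/(2L).
\]
The initial gap is at most $B^2/(2\mu)$, so $N$ iterations give \eqref{eq:acc}.

\emph{An integer transcript.} For the lower bounds, the local losses are described by independent random data $w_1,\ldots,w_K$. All information quantities are conditioned on the seed, which we suppress. A \emph{slot} is a pair $s=(t,j)$, and the $Td$ slots are ordered lexicographically. Let $\Xi_k$ consist of $w_k$ and all masks of device $k$. A set used as a subscript denotes the corresponding tuple.

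Let $z_{k,s}$ be a nearest integer to $K^2x_{k,s}$. Write the noise in slot $s$ as a sum of independent $n_{k,s}\sim\mathcal N(0,1/K)$, and put
\[
Z_s=\sum_kq_{k,s}z_{k,s},\qquad R_{k,s}=q_{k,s}\big(x_{k,s}-z_{k,s}/K^2\big)+n_{k,s}.
\]
The \emph{transcript} $F=(Z_s,R_s)_s$, where $R_s=(R_{k,s})_k$, determines the outputs $y_s=Z_s/K^2+\sum_kR_{k,s}$.

The signal in $R_{k,s}$ has magnitude at most $1/(2K^2)$. Comparison with pure noise shows that $R_s$ carries at most $1/(8K^2)$ nats about the data and masks, given any variables independent of the noise in slot $s$. The power constraint gives
\begin{equation}\label{eq:moment}
2\sum_s\E\|z_s\|_1\le Td\,(2K^3\sqrt P+K)\le Td\,(e^\Lambda-1).
\end{equation}
Let $g$ be the distribution on $\mathbb Z$ proportional to $(1+|z|)^{-2}$, so that $g(z)\ge\frac13(1+|z|)^{-2}$. Comparison with $g$ shows that every integer variable $Z$ satisfies $H(Z)\le\ln3+2\ln(1+\E|Z|)$. By Jensen's inequality, the chain rule and $\Lambda\ge\ln16$, we obtain, for every fixed $\cD\subseteq[K]$,
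\begin{equation}\label{eq:H0}
H\Big(\Big(\sum_{k\in\cD}q_{k,s}z_{k,s}\Big)_s\Big)\le H_0,\qquad I(\Xi_{[K]};F)\le H_0,\qquad H_0:=3Td\Lambda .
\end{equation}

Let $\cT$ be a random set of \emph{target} devices. It contains each device independently with probability $\alpha$, and is independent of the execution of the protocol. Define
\[
J(\alpha)=I(w_{\cT};F\mid w_{\cT^c},\cT).
\]

\begin{lemma}[Information about a small group]\label{lem:info}
For any independent data and any $\alpha\in[1/K,1/2]$,
\[
J(\alpha)\le C\,Td\Lambda^2\times
\begin{cases}
(m+1)\,\alpha/p^{m+1}&\text{in class }\mathsf E,\\
\alpha^{1/(m+1)}/p&\text{in class }\mathsf R,\\
(m+1)\,\alpha^{1/(m+2)}/p&\text{in class }\mathsf W.
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
See Appendices~\ref{app:tools}--\ref{app:W}.
\end{IEEEproof}

\emph{Lower bounds.} Let the $w_k$ be uniform on $[-1,1]^d$. Put $r_0=B/(2\mu\sqrt d)$, $\cX=[-r_0,r_0]^d$ and $f_k(\theta)=\frac\mu2\|\theta-r_0w_k\|^2$. Assumption~\ref{as:loss} holds. With $\hat w=K\hat\theta/r_0$, accuracy $\varepsilon$ implies
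\begin{equation}\label{eq:mse}
\E\Big\|\hat w-\sum_kw_k\Big\|^2\le8\varepsilon Kd .
\end{equation}
Set $\alpha=9\pi e^9\varepsilon$. If $\alpha>1/2$, the lower bounds are at most one when $c$ is small, and there is nothing to prove.

Otherwise, suppose that $J(\alpha)\le d$. Since $\alpha K\ge8$, Chebyshev's inequality gives $\Pr(|\cT|\ge\alpha K/2)\ge1/2$. By Markov's inequality, there is then a fixed set $\cA$ with $|\cA|\ge\alpha K/2$ and $I(w_\cA;F\mid w_{\cA^c})\le4d$. The entropy power inequality \cite{cover} states that $e^{2h(X+Y)}\ge e^{2h(X)}+e^{2h(Y)}$ for independent real variables with densities. It gives $h(\sum_{k\in\cA}w_k)\ge\frac d2\ln(4|\cA|)$. Because the Gaussian maximizes entropy for a given second moment,
\[
\E\Big\|\hat w-\sum_kw_k\Big\|^2\ge\frac d{2\pi e}\exp\Big(\frac2d\,h\Big(\sum_{k\in\cA}w_k\,\Big|\,F,w_{\cA^c}\Big)\Big)\ge\frac{\alpha Kd}{\pi e^9}=9\varepsilon Kd .
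\]
This contradicts \eqref{eq:mse}. Hence $J(\alpha)>d$, and Lemma~\ref{lem:info} yields the three lower bounds. \hfill$\blacksquare$

\subsection{Two Tools}\label{app:tools}
The first tool is a standard form of Shearer's inequality \cite{shearer}.

\begin{lemma}[Subsampling]\label{lem:sub}
Let $X_1,\ldots,X_n$ be independent given $\Omega$. Let $\cD\subseteq[n]$ be independent of $(X,Y,\Omega)$ and contain each index with probability at most $\delta$. Then $I(X_\cD;Y\mid\Omega,\cD)\le\delta\,I(X;Y\mid\Omega)$.
\end{lemma}
\begin{IEEEproof}
For a fixed $\cD$, the chain rule and independence give $I(X_\cD;Y\mid\Omega)\le\sum_{k\in\cD}I(X_k;Y\mid X_1,\ldots,X_{k-1},\Omega)$. Now average over $\cD$.
\end{IEEEproof}

The second tool says that the erasures of a large random group hide the sum sent by a small one, whatever the transmitted symbols are. It remains valid when the masks are only approximately independent.

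\begin{lemma}[Hiding by erasures]\label{lem:hide}
Suppose that each $s$ in a set of slots comes with the following.
\begin{enumerate}
\item A random vector $u_s\in\mathbb Z^K$, where $\sum_s\E\|u_s\|_1\le Td(e^\Lambda-1)$.
\item A pair of disjoint sets $(\cA_s,\cB_s)$ that is independent of $u_s$. Each device independently joins $\cA_s$ with probability $a_s$, or $\cB_s$ with probability $\beta_s>0$, or neither, where $a_s\le\gamma\beta_s$.
\item Two $\sigma$-fields $\cP_s\subseteq\cS_s$, where $\cP_s$ determines $\cB_s$ and $(u_{k,s})_{k\in\cB_s}$, and $\cS_s$ determines $\cA_s$ and $(u_{k,s})_{k\in\cA_s}$.
\item An integer variable $G_s$ with $|G_s|\le\|u_s\|_1$.
\end{enumerate}
For given $(u_s,\cA_s,\cB_s)$, let $\pi_s$ be the law of $\sum_{k\in\cA_s\cup\cB_s}\xi_ku_{k,s}$ with fresh i.i.d.\ Bernoulli$(\lambda)$ variables $\xi_k$. Put $\kappa_s=\E\,\KL(\law(G_s\mid\cS_s)\,\|\,\pi_s)$. Then
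\[
\sum_sI(\cS_s;G_s\mid\cP_s)\le C\,Td\Lambda^2\Big(\frac\gamma p+\frac1K\Big)+C\Lambda\sum_s\kappa_s .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hide}.
\end{IEEEproof}
Adding a $\cP_s$-measurable term to $G_s$ does not change the left side. All random labels introduced below belong to the analysis, and are independent of the execution of the protocol.

\subsection{Proof of Lemma~\ref{lem:info} for Reset and Entrywise Memory}\label{app:RE}
In both cases we declare some masks \emph{hidden} and the others \emph{public}. Let $\Omega$ consist of the labels, $w_{\cT^c}$ and the public masks. Let $\cP_s$ be generated by $\Omega$ and the transcript before slot $s$. Let $\cS_s$ also contain $w_\cT$ and all masks in slots before $s$. Given $\cT$, the data $w_\cT$ are independent of $\Omega$. Therefore
\begin{equation}\label{eq:chain}
J(\alpha)\le I(w_\cT;F\mid\Omega)\le\sum_sI(\cS_s;Z_s\mid\cP_s)+\frac{Td}{8K^2}.
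\end{equation}
In both constructions, the hidden masks are i.i.d.\ Bernoulli$(\lambda)$ given $\Omega$, and are independent of the data and the noise. Those in slot $s$ thus keep this law given $\cS_s$. We will apply Lemma~\ref{lem:hide} with $u_s=z_s$ and $\kappa_s=0$.

\emph{Reset memory.} Put $\rho=\alpha^{1/(m+1)}$. If $\rho>1/2$, the claim follows from $J(\alpha)\le H_0$. Otherwise, give the devices i.i.d.\ levels $\ell_k\in\{-1,0,\ldots,m\}$ with $\Pr(\ell_k\le i)=\rho^{m-i}$. Let $\cT=\{k:\ell_k=-1\}$. A round $t$ has position $i=t\bmod(m+1)$, and the masks of device $k$ in this round are hidden exactly when $\ell_k\le i$.

Fix a slot $s$ at position $i$. If $\ell_k\ge i$, then the data of device $k$ and its earlier masks in the frame are public. Hence $z_{k,s}$ is $\cP_s$-measurable. If $\ell_k>i$, the mask $q_{k,s}$ is public too. Up to a $\cP_s$-measurable term, $Z_s$ therefore equals
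\begin{equation}\label{eq:G}
G_s=\sum_{k\in\cA_s\cup\cB_s}q_{k,s}z_{k,s},
\end{equation}
with $\cA_s=\{k:\ell_k<i\}$ and $\cB_s=\{k:\ell_k=i\}$. These sets are independent of $z_s$, and $a_s/\beta_s=\rho/(1-\rho)\le2\rho$. Since $\rho\ge1/K$, Lemma~\ref{lem:hide} and \eqref{eq:chain} give $J(\alpha)\le CTd\Lambda^2\rho/p$.

\emph{Entrywise memory.} Extend the masks by $m$ fictitious rounds. Independently mark each triple $(k,t,j)$ with probability $1/(m+1)$. The labels are $\cT$ and the marks. Call $(k,t,j)$ \emph{forgotten} if it is marked and each of $(k,t+1,j),\ldots,(k,t+m,j)$ is unmarked and has mask zero. This has probability at least $p^m/(e(m+1))$.

Hide all masks of the targets and the forgotten masks of the other devices. Which triples are forgotten depends only on the marks and on unmarked masks. The hidden masks therefore have the law required above.

Fix $s=(t,j)$ and $k\notin\cT$. If one of the $m$ preceding masks of device $k$ on subcarrier $j$ is forgotten, then $(k,t,j)$ is unmarked and has the public mask zero. The device then contributes nothing to $Z_s$. In every other case, $z_{k,s}$ is $\cP_s$-measurable. In particular, this holds when $(k,t,j)$ is itself forgotten, because it is then marked.

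Thus $Z_s$ again equals \eqref{eq:G} up to a $\cP_s$-measurable term, now with $\cA_s=\cT$ and $\cB_s=\{k\notin\cT:(k,t,j)\text{ is forgotten}\}$. These sets depend only on the labels and on masks of rounds after $t$, so they are independent of $z_s$. Membership is independent across devices, and $a_s/\beta_s\le2e(m+1)\alpha/p^m$. Lemma~\ref{lem:hide} and \eqref{eq:chain} give the claim. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:info} for Window Memory}\label{app:W}
With a sliding window, every hidden mask influences later rounds, so the preceding construction has no last level. We isolate a part of the signal that does end after $m$ further rounds: the change caused by resampling one round of masks. We use a conditionally independent copy, as in \cite{zhang}, and the rectangle property of protocols, as in \cite{baryossef}.

Put $\gamma=((2m+1)\alpha)^{1/(m+2)}$, so that $\alpha\le\gamma\le2\alpha^{1/(m+2)}$. If $\gamma>1/8$, the claim follows from $J(\alpha)\le H_0$. Otherwise, give each device three labels, all independently.
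\begin{itemize}
\item A \emph{role}: target ($\cT$) with probability $\alpha$, helper ($\cH$) with probability $\gamma$, cover ($\cC$) with probability $1/2$, and outsider otherwise. The first three kinds are called insiders.
\item A \emph{phase} $\phi_k$, uniform on $\{0,\ldots,2m\}$.
\item A \emph{level} $\ell_k\in\{0,\ldots,m\}$, with $\Pr(\ell_k\le i)=\gamma^{m-i}$.
\end{itemize}
Let $\mathcal L$ denote all labels, and put $\Omega=(\mathcal L,w_{\cH\cup\cC})$.

\emph{Step 1: removing the outsiders.} Let $Z^{\rm in}_s$ be the sum of $q_{k,s}z_{k,s}$ over the insiders. Once $F$ is fixed, the symbols of device $k$ are functions of $\Xi_k$ alone. The likelihood of $(F,Z^{\rm in})$ is a product of three kinds of factors: indicators that the insiders sum to $Z^{\rm in}_s$, indicators that the outsiders sum to $Z_s-Z^{\rm in}_s$, and one Gaussian density for each $R_{k,s}$. No factor involves both an insider and an outsider. The variables $\Xi_k$ of the two groups are therefore independent given $(F,Z^{\rm in},\mathcal L)$, and
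\begin{equation}\label{eq:step1}
J(\alpha)\le I(w_\cT;F,Z^{\rm in},w_{\rm outsiders}\mid\Omega)=I(w_\cT;F,Z^{\rm in}\mid\Omega).
\end{equation}

\emph{Step 2: resampling.} For a helper $k$, round $t$ has \emph{position} $(t-\phi_k)\bmod(2m+1)$. Let $q^\circ$ collect the masks of the helpers at position $0$. Draw $q'$ from the conditional law of $q^\circ$ given $F$, the roles, the phases and all other components of $\Xi_{\cT\cup\cH\cup\cC}$. The draw is conditionally independent of everything else. Replacing $q^\circ$ by $q'$ preserves the joint law of $(\Xi_{\cT\cup\cH\cup\cC},F,\mathcal L)$. The levels remain independent of all other variables, including $q'$.

Given $\cC$, each remaining device lies in $\cT\cup\cH$ with probability $2(\alpha+\gamma)\le4\gamma$. Lemma~\ref{lem:sub} and \eqref{eq:H0} give
\[
\Delta_0:=I(\Xi_{\cT\cup\cH};F\mid\Xi_\cC,\mathcal L)\le4\gamma H_0 .
\]
Let $\Gamma=(\Xi_{\cT\cup\cH},q')$. Let $\Pi$ be the product law under which the data have their priors and all masks, including $q'$, are Bernoulli$(\lambda)$. By the chain rule and the definition of $q'$,
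\begin{align}
\Delta&:=\E\,\KL\big(\law(\Gamma\mid F,\Xi_\cC,\mathcal L)\,\|\,\Pi\big)\notag\\
&=\Delta_0+I\big(q^\circ;F\mid\Xi_{\cT\cup\cH\cup\cC}\setminus q^\circ,\mathcal L\big)\le2\Delta_0\le8\gamma H_0 .\label{eq:Delta}
\end{align}
The chain rule and convexity of divergence have the following consequence.
\begin{quote}
$(*)$ Reveal disjoint groups of components of $\Gamma$ in an order determined by $\mathcal L$. Condition each group on $\mathcal L$ and on any function of $F$, $\Xi_\cC$ and the earlier groups. The expected divergences of these conditional laws from the marginals of $\Pi$ sum to at most $\Delta$. In particular, given $\mathcal L$, the mutual information between any group and any function of $F$, $\Xi_\cC$ and the other components is at most $\Delta$.
\end{quote}

\emph{Step 3: splitting the sum.} For a helper $k$, let $q'_{k,s}$ denote its mask after $q^\circ$ is replaced by $q'$. Let $z'_{k,s}$ be the symbol computed from these masks, with the same $w_k$ and the same transcript $F$. Define
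\[
U_s=\sum_{k\in\cC}q_{k,s}z_{k,s},\qquad V_s=\sum_{k\in\cH}q_{k,s}z_{k,s},\qquad V'_s=\sum_{k\in\cH}q'_{k,s}z'_{k,s}.
\]
For a phase $\phi$ and a slot $s=(t,j)$, put $i=(t-\phi)\bmod(2m+1)$ and
\[
D_{\phi,s}=\sum_{k\in\cH:\ \phi_k=\phi}\big(q_{k,s}z_{k,s}-q'_{k,s}z'_{k,s}\big)+\mathbf 1\{i=0\}\sum_{k\in\cT}q_{k,s}z_{k,s}.
\]
Then $Z^{\rm in}_s=U_s+V'_s+\sum_\phi D_{\phi,s}$. By \eqref{eq:step1},
\begin{equation}\label{eq:split}
J(\alpha)\le I(w_\cT;F,D\mid\Omega)+I(w_\cT;U+V'\mid D,F,\Omega).
\end{equation}

\emph{Step 4: the second term of \eqref{eq:split}.} Let $q_\cH$ denote all original masks of the helpers, and put $\Psi=(\Xi_\cT,q_\cH,q')$. The triple $(\Psi,F,\Omega)$ determines $w_\cT$, $D$ and $V'$. The term is therefore at most
\begin{align*}
I(\Psi;U+V'\mid F,\Omega)
&=H(U+V'\mid F,\Omega)-H(U\mid\Psi,F,\Omega)\\
&=H(U+V\mid F,\Omega)-H(U\mid\Psi,F,\Omega)\\
&=I(q_\cH;U+V\mid F,\Omega)+I(U;\Xi_\cT,q'\mid q_\cH,F,\Omega).
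\end{align*}
The second equality uses the invariance in Step 2. The third holds because $(q_\cH,F,\Omega)$ determines $V$. The last mutual information is at most $\Delta$ by $(*)$, since $U$ is a function of $(F,\Xi_\cC)$.

To bound the other one, fix the set $\cH\cup\cC$. The sum $U+V$ does not depend on how this set is divided, and each member is a helper with probability at most $2\gamma$. Lemma~\ref{lem:sub} and \eqref{eq:H0} give
\[
I(q_\cH;U+V\mid F,\Omega)\le I(q_\cH;U+V,F\mid\Omega)\le2\gamma\cdot2H_0 .
\]
Hence the second term of \eqref{eq:split} is at most $12\gamma H_0$.

\emph{Step 5: the first term of \eqref{eq:split}.} Hide all masks of the targets, and the original masks of each helper $k$ at positions $\ell_k,\ldots,m$. Let $\Omega^+$ consist of $F$, $\Omega$, the resampled position-$0$ masks $q'$, and the masks of the helpers that are not hidden. By $(*)$,
\begin{equation}\label{eq:first}
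I(w_\cT;F,D\mid\Omega)\le\Delta+I(w_\cT;D\mid\Omega^+).
\end{equation}
Order the pairs $(\phi,s)$ by slot and then by phase. Attach each hidden mask in slot $s=(t,j)$ to one pair $(\phi,s)$, with $\phi=\phi_k$ for a helper $k$ and $\phi=t\bmod(2m+1)$ for a target. Let $\cP_{\phi,s}$ be generated by $\Omega^+$ and the earlier entries of $D$. Let $\cS_{\phi,s}$ be generated by $\Omega^+$, $w_\cT$ and the hidden masks attached to earlier pairs. Then $\cP_{\phi,s}\subseteq\cS_{\phi,s}$, and $\cS_{\phi,s}$ determines the symbols of all targets and helpers in slot $s$, including the resampled ones. Moreover,
\begin{equation}\label{eq:chainD}
I(w_\cT;D\mid\Omega^+)\le\sum_{\phi,s}I(\cS_{\phi,s};D_{\phi,s}\mid\cP_{\phi,s}).
\end{equation}

At a position $i\le m$, the window of a helper consists of the positions $0,\ldots,i-1$ and $i+m+1,\ldots,2m$. If $\ell_k\ge i$, none of these is hidden. In that case $\Omega^+$ determines $z_{k,s}$ and $z'_{k,s}$. If $\ell_k>i$, it also determines $q_{k,s}$. There are now three cases.
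\begin{itemize}
\item If $i>m$, neither the current round nor the window contains position $0$. Hence $D_{\phi,s}=0$.
\item If $i=0$, then $z'_{k,s}=z_{k,s}$ for the helpers of phase $\phi$. Take $u_s=z_s$, $\cA_s=\cT$ and $\cB_s=\{k\in\cH:\phi_k=\phi,\ \ell_k=0\}$. Here $a_s/\beta_s=(2m+1)\alpha/\gamma^{m+1}=\gamma$.
\item If $1\le i\le m$, then $q'_{k,s}=q_{k,s}$ for the helpers of phase $\phi$. Take $u_{k,s}=z_{k,s}-z'_{k,s}$ for these helpers, and $u_{k,s}=0$ for all other devices. Take $\cA_s=\{k\in[K]:\ell_k<i\}$ and $\cB_s=\{k\in[K]:\ell_k=i\}$. Here $a_s/\beta_s=\gamma/(1-\gamma)\le2\gamma$.
\end{itemize}
In the last two cases, $D_{\phi,s}$ equals $\sum_{k\in\cA_s\cup\cB_s}q_{k,s}u_{k,s}$ plus a term determined by $\Omega^+$. The pair $(\cA_s,\cB_s)$ is independent of $u_s$: for $i=0$ because $z_s$ is independent of all labels, and for $i\ge1$ because the levels are independent of all other variables. The moment condition of Lemma~\ref{lem:hide} follows from \eqref{eq:moment}, since $z'_{k,s}$ has the same law as $z_{k,s}$.

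By data processing, $\kappa_{\phi,s}$ is at most the expected divergence of the masks attached to $(\phi,s)$, given $\cS_{\phi,s}$, from their product law. Thus $\sum_{\phi,s}\kappa_{\phi,s}\le\Delta$ by $(*)$. We apply Lemma~\ref{lem:hide} once for each of the $2m+1$ phases and use $\gamma\ge1/K$. This bounds \eqref{eq:chainD} by
\[
C(m+1)\,Td\Lambda^2\gamma/p+C\Lambda\Delta .
\]
Together with \eqref{eq:Delta}, \eqref{eq:split}, \eqref{eq:first} and Step 4, this gives $J(\alpha)\le C(m+1)Td\Lambda^2\gamma/p$, as claimed. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
We drop the index $s$ until the final summation. Let $\hel(\pi,Q)=\sum_z(\sqrt{\pi(z)}-\sqrt{Q(z)})^2$. This quantity is the square of a metric, is jointly convex, and is at most $\min\{2,\KL(\pi\|Q)\}$.

\emph{Step 1: a public approximation of $\pi$.} We construct a law $Q_0$ that depends only on $\cB$ and $(u_k)_{k\in\cB}$ and satisfies
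\begin{equation}\label{eq:hel}
\E\big[\hel(\pi,Q_0)\mid u\big]\le\frac{4\gamma}p\big(1+\ln(1+\|u\|_1)\big).
\end{equation}
If $\gamma>p$, any $Q_0$ will do. Assume $\gamma\le p$, fix $u$, and write $u(\cD)=\sum_{k\in\cD}u_k$.

A Bernoulli$(\lambda)$ variable can be generated as a fair bit with probability $2\min\{\lambda,p\}\ge2\lambda p$, and as a constant otherwise. Generate the $\xi_k$ on $\cB$ in this way, and let $\cB^\circ\subseteq\cB$ be the devices that use a fair bit. Let $\cA^\circ=\{k\in\cA:\xi_k=1\}$. A device lies in $\cA^\circ$ with probability $a^\circ=\lambda a$, and in $\cB^\circ$ with probability $\beta^\circ\ge2\lambda p\beta$. Thus $a^\circ/\beta^\circ\le\gamma/(2p)\le1/2$.

Form $\cA'$ by independently keeping each member of $\cB^\circ$ with probability $a^\circ/\beta^\circ$. Given $(\cA,\cB)$, the law $\pi$ is that of $u(\cA^\circ)+\sum_{k\in\cB}\xi_ku_k$. Define $Q_0$ as the law, given $\cB$, of $u(\cA')+\sum_{k\in\cB}\xi_ku_k$.

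Put $\cD=\cA^\circ\cup\cA'$ and $\cB'=\cB^\circ\setminus\cA'$. Let $\tau_x$ be the law of $x+\sum_{k\in\cB'}\zeta_ku_k$, where the $\zeta_k$ are independent fair bits. Condition on all the sets and on the bits in $\cA'$. Convexity and invariance under a common shift give
\[
\E\,\hel(\pi,Q_0)\le\E\,\hel\big(\tau_{u(\cA^\circ)},\tau_{u(\cA')}\big).
\]
A device is equally likely to lie in $\cA^\circ$ and in $\cA'$. Given $(\cD,\cB')$, each of these two sets is therefore a uniformly random subset of $\cD$. Compare both laws with the law of $Y=\sum_{k\in\cD\cup\cB'}\zeta_ku_k$. The triangle inequality and $\hel\le\KL$ give
\[
\E\,\hel(\pi,Q_0)\le4\,I(\zeta_\cD;Y\mid\cD,\cB').
\]
Given $\cD\cup\cB'$, each member lies in $\cD$ with probability $2a^\circ/(a^\circ+\beta^\circ)\le\gamma/p$. Also, $Y$ takes at most $1+\|u\|_1$ values. Lemma~\ref{lem:sub} now proves \eqref{eq:hel}.

\emph{Step 2: passing to mutual information.} Let $\tilde\pi=\law(G\mid\cS)$ and $Q=(1-1/K)Q_0+g/K$, with $g$ as in Appendix~\ref{app:main}. Since $Q$ is $\cP$-measurable, $I(\cS;G\mid\cP)\le\E\,\KL(\tilde\pi\|Q)$. Furthermore,
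\begin{equation}\label{eq:hel2}
\hel(\tilde\pi,Q)\le2\,\KL(\tilde\pi\|\pi)+2\,\hel(\pi,Q_0)+2/K .
\end{equation}
We use a comparison of the type given in \cite{birge}:
\begin{equation}\label{eq:bm}
r\ln r-r+1\le\big(3+\max\{\ln r,0\}\big)(\sqrt r-1)^2,\qquad r\ge0 .
\end{equation}
With $r=v^2$, it follows from $\ln v\le v-1$ when $v\le1$, and from $\ln v\le(v-1/v)/2$ when $v\ge1$.

For $r=\tilde\pi(z)/Q(z)$ we have $r\le3K(1+|z|)^2$, and hence
\[
\ln r\le\ln\big(3K^3e^{2\Lambda}\big)+\frac{2(1+|z|)}{Ke^\Lambda}.
\]
When $r>1$, we also have $(\sqrt{\tilde\pi(z)}-\sqrt{Q(z)})^2\le\tilde\pi(z)$. Multiplying \eqref{eq:bm} by $Q(z)$ and summing over $z$ therefore gives
\[
\KL(\tilde\pi\|Q)\le C\Lambda\,\hel(\tilde\pi,Q)+\frac{2\,\E[\,1+|G|\mid\cS\,]}{Ke^\Lambda}.
\]
Take expectations and sum over $s$. The last terms contribute at most $2Td/K$. Jensen's inequality gives $\sum_s\E\ln(1+\|u_s\|_1)\le Td\Lambda$. Substituting \eqref{eq:hel} and \eqref{eq:hel2} completes the proof. \hfill$\blacksquare$

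\subsection{Proof of Proposition~\ref{prop:agg}}\label{app:agg}
In the entrywise scheme, attempt $i$ takes place with probability $p^i$, so the power constraint holds. In one frame, the weights of the entries $v_{k,j}$ are independent, with mean one and variance $p^{m+1}/(1-p^{m+1})\le p^{m+1}/\lambda$. The noise variance per coordinate is $1/(\lambda P(1-p^{m+1}))\le1/(\lambda^2P)$. After averaging $b_{\mathsf E}$ frames, the error is at most
\[
\frac{Kd\,p^{m+1}}{\lambda b_{\mathsf E}}+\frac d{\lambda^2P}\le\varepsilon Kd .
\]

In AirFL-Rep, the groups exist because $2b\lfloor d/b\rfloor\ge d$. The factors $1-\nu_{k,j}/(\lambda b)$ are independent, with mean zero and variance $\varrho\le\frac12\varepsilon^{1/(m+1)}$. Before round $i$ of a frame, $\E r_{k,j}^2=\varrho^iv_{k,j}^2$. Since the group is uniformly random, the expected energy in this round is $a_i^2b\varrho^i\|v_k\|^2/(2b)\le dP$.

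The contributions of device $k$ to $\hat v_j$ telescope to $v_{k,j}$ minus its final residual. The final residuals are centered and independent across devices. The noise variance per coordinate is $\sum_{i\le m}\varrho^i/(\lambda^2bP)\le2/(\lambda^2P)$. The error is thus at most $Kd\varrho^{m+1}+2d/(\lambda^2P)\le\varepsilon Kd$. \hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{cor:exact} and Proposition~\ref{prop:design}}\label{app:rest}
\emph{Corollary~\ref{cor:exact}.} Take $\alpha=1/K$. The set $\cT$ is a singleton with probability at least $1/e$. Its data are then determined by the modulo-2 sum and the other data. Fano's inequality gives $J(1/K)\ge e^{-1}(3d/4-1)\ln2\ge cd$, and Lemma~\ref{lem:info} gives the lower bounds.

For the upper bounds, take a binary linear code of dimension $d$, length $10d$ and minimum distance greater than $10d/4$. It exists because a random generator matrix fails with probability at most $2^de^{-5d/4}<1$. Each device encodes its string, and the codewords are summed by ten $\varepsilon$-aggregates. The server rounds to integers, reduces modulo 2, and decodes. By \eqref{eq:agg}, the expected number of rounding errors is at most $40\varepsilon Kd=10d/32$. With probability at least $3/4$ there are at most $10d/8$ errors, which the code corrects. \hfill$\blacksquare$

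\emph{Proposition~\ref{prop:design}.} Constants here may depend on the fixed parameters. We have $N=O(\Lambda)$, $\ln\Lambda=o(\ln T)$ and $\ln T=o(\ln(1/\varepsilon))$.

In class $\mathsf E$, the choice $m+1=\lceil\log_{1/p}(2/(\lambda\varepsilon))\rceil$ needs $O(\Lambda^2)\le T$ rounds. In particular, $m^*_{\mathsf E}=O(\Lambda)$. The lower bound in \eqref{eq:E} then forces $p^{m^*_{\mathsf E}+1}=O(\varepsilon T\Lambda^3)$. These two estimates give the first claim.

In class $\mathsf R$, the choice $m+1=\lceil\ln(1/\varepsilon)/\ln(T/\Lambda^3)\rceil$ gives $b_{\mathsf R}=O(T/\Lambda^3)\le d$ and needs $O(T/\Lambda)\le T$ rounds. In particular, $m^*_{\mathsf W}\le m^*_{\mathsf R}=O(\Lambda)$. The lower bound in \eqref{eq:W} then forces $\varepsilon^{-1/(m^*_{\mathsf W}+2)}=O(T\Lambda^3)$. Taking logarithms gives the second claim. \hfill$\blacksquare$

\end{document}
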